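\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}[1][Proof]{\medskip\par\noindent{\bf #1:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Timely Distributed Computation with Unequal Subtasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A zero-wait source sends status updates, with exponential delays of rate $\lambda$, to a computation unit whose $n$ workers have i.i.d.~shifted exponential runtimes with shift $c$ and rate $\mu$. For each update, a worker receives at most $\ell$ coded subtasks of predetermined sizes and returns a result at the end of each. Buyukates and Ulukus proposed the multi-message MDS (MM-MDS) scheme, which has equal subtasks, and stated its age as $\frac2\lambda+O(\frac1{\ell n})$. We show that its age is at least $\frac2\lambda+\frac1{\lambda+n\mu H_\ell}$, where $H_\ell$ is the harmonic number. We then minimize the age over all subtask sizes and all causal scheduling policies as $n\to\infty$. When computation is short compared with transmission, the minimum is $\frac2\lambda+\frac{1+o(1)}{n\mu R_\ell(c\mu+1/n)}$, uniformly in $\ell$, $c$ and $\mu$, where $R_\ell$ is given by an explicit recursion. This reduces the computation term of their scheme by a factor that tends to $2\ell/H_\ell$ as $c\mu\to0$. For fixed $\ell\ge2$, $c\mu\to0$ and a fast channel with $1\ll\frac{\lambda}{n\mu}\le e^{o(nc\mu)}$, the minimum age is $\frac{1+o(1)}{n\mu}\big(\frac1{\ell-1}-\frac1{2\ell(\ell-1)^2}\big)$, and it is attained by overlapping the computations of different updates.
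\end{abstract}

\section{Introduction}

Age of information measures how old the newest data at a monitor are \cite{Kaul}. It is well understood for a single server with blocking or preemption \cite{Najm}, and optimal preemption continues to be studied \cite{Li}. When an update must be processed before it is useful, the computation time adds to the age. References \cite{Gong,Zou} treat this problem with one computing server.

The closest work to ours is that of Buyukates and Ulukus \cite{BU}. There, a computation unit (CU) spreads each update over $n$ workers and drops the updates that arrive while it is busy. Apart from a common term $2/\lambda$, they obtain an age of $O(\frac{\log n}{n})$ for uncoded and repetition coded schemes and $O(\frac1n)$ for MDS codes. Their main result \cite[Theorem 4]{BU} gives $O(\frac1{\ell n})$ for the multi-message MDS (MM-MDS) scheme, in which each worker has $\ell$ equal subtasks. The comparison is among these four schemes, and no lower bound for other schemes is given.

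Coded computation has mostly been studied through the completion time of a single task. Lee et al.~\cite{Lee} optimize the MDS code with one subtask per worker. The partial work of stragglers is used in \cite{Kiani,Ozfatura,Mallick}. Wang et al.~\cite{Wang} split the load of each worker into equal batches and find the limiting completion time for any number of batches. For fixed parameters, the constant that we obtain for equal subtasks is essentially the one in \cite{BU,Wang}. We use the method of Reisizadeh et al.~\cite{HCMM}, who maximize the expected work returned by a given time and then apply concentration.

In this work, we keep the source, the runtime model and the limit of $\ell$ subtasks per worker from \cite{BU}. We optimize over the sizes of the subtasks, which are fixed before the computation starts, and over the scheduling policy of the CU. As in \cite{BU}, storage is not limited, and decoding and communication inside the CU take no time. The results are as follows.
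\begin{itemize}
\item For all parameters, MM-MDS codes have age at least $\frac2\lambda+\frac1{\lambda+n\mu H_\ell}$, where $H_\ell=\sum_{m\le\ell}1/m$ (Theorem~\ref{thm:finite}). Hence the bound of \cite{BU} holds only with a constant that grows with $\ell$.
\item When computation is short compared with transmission, which includes the asymptotic regime of \cite{BU}, we find the minimum age with its exact constant, uniformly in $\ell$, $c$ and $\mu$ (Theorem~\ref{thm:main}). If $c\mu\to0$ and $\ell$ is fixed, the computation term is asymptotic to $\frac1{n\mu\ell}$, against $\frac2{n\mu H_\ell}$ for the scheme of \cite{BU}. The factor $\ell/H_\ell$ is due to unequal subtasks, and the factor $2$ is due to preemption (Theorem~\ref{thm:drop}).
\item For fixed $\ell\ge2$, $c\mu\to0$ and $1\ll\frac\lambda{n\mu}\le e^{o(nc\mu)}$, we also find the exact constant (Theorem~\ref{thm:fast}). Here, for $\ell\ge3$, it is not optimal to compute one update after another as fast as possible.
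\item The subtask sizes that optimize the constant of Theorem~\ref{thm:main} follow from a one-parameter recursion. For every $c>0$ and $\ell\ge3$ they are strictly better than equal sizes (Theorem~\ref{thm:sizes}).
\end{itemize}

\section{System Model and Age Metric}\label{sec:model}

The source generates a new update whenever the previous one reaches the CU. Thus update $j$ arrives at time $A_j$ and has time stamp $A_{j-1}$. The delays $D_j=A_j-A_{j-1}$ are i.i.d.~exponential with rate $\lambda$. We write $D$ for a delay that is independent of everything else.

Each update requires one unit of a linear computation. Worker $i$ needs time $xX_{ij}$ to perform a fraction $x$ of the computation of update $j$. The $X_{ij}$ are i.i.d.~over workers and updates, independent of the arrivals, and shifted exponential with shift $c\ge0$ and rate $\mu$. This is the model of \cite{BU}, except that we also allow $c=0$. We put $a=c\mu$, so that $\mu X_{ij}$ is distributed as $a+\xi$ with $\xi$ a standard exponential. We omit $j$ when a single update is considered.

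A \emph{code of load $\ell$} is an array
\begin{align}
0=x_{i0}\le x_{i1}\le\dots\le x_{i\ell},\qquad i=1,\dots,n,\qquad \sum_i x_{i\ell}\ge1.
\end{align}
The $m$th subtask of worker $i$ has size $s_{im}=x_{im}-x_{i,m-1}$. Its result is returned once the worker has spent time $x_{im}X_i$ on the update. The $m$th subtasks of all workers form \emph{level} $m$. Unfinished subtasks return nothing, and subtasks of size zero are ignored.

An update is decoded and delivered when the returned sizes add up to at least $1$. For a code that forms linear combinations of the rows of the task, this condition is necessary by a dimension count. For rational sizes with common denominator $k$ it is sufficient: take an MDS code of dimension $k$, and let a subtask of size $s$ consist of $ks$ coded rows. We allow real sizes, since they can be rounded up to rational ones with arbitrarily small relative change. The MM-MDS codes are the codes $x_{im}=m/k$ with $k\le n\ell$.

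If all workers are devoted to one update, the work returned by time $t$ and the computation time are
\begin{align}
W(t)=\sum_{i=1}^nW_i(t),\qquad W_i(t)=\sum_{m=1}^\ell s_{im}\mathbf 1\{x_{im}X_i\le t\},\qquad S=\min\{t:W(t)\ge1\}.
\end{align}

A \emph{policy} selects a code of load $\ell$ for each update when it arrives, and at every instant assigns each worker to at most one of the updates that have arrived. A worker may leave an update and later resume where it stopped. All decisions depend only on past arrivals, past subtask completions and independent randomness. Two simple policies use one fixed code and devote all workers to one update. The \emph{dropping} policy of \cite{BU} discards arrivals during a computation. The \emph{preemptive} policy abandons the current computation at each arrival.

The age $\Delta(t)$ is $t$ minus the largest time stamp delivered by time $t$, and the average age is
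\begin{align}
\Delta=\limsup_{\tau\to\infty}\frac1\tau E\left[\int_0^\tau\Delta(t)\,dt\right].
\end{align}
Let $\Delta^*$ be its infimum over all policies, and let $\Delta_{drop}$ be its infimum over all codes under dropping. A bar indicates that only MM-MDS codes are allowed. In particular, $\bar\Delta_{drop}$ is the age of the scheme of \cite{BU} with the best $k$. In asymptotic statements $n\to\infty$, and $\ell,c,\mu,\lambda$ may depend on $n$ in any way that meets the stated conditions.

\section{Age of Equal and Unequal Task Distribution Algorithms}\label{sec:age}

We first relate the age to the computation time. Let $g(s)=(1-e^{-\lambda s})/\lambda$, so that
\begin{align}
E[g(S)]=E[\min(S,D)],\qquad \Pr(S\le D)=1-\lambda E[g(S)].\label{eq:g}
\end{align}

\begin{lemma}\label{lem:age}
(a) A policy whose codes belong to a class $\mathcal C$ has $\Delta\ge\frac2\lambda+\inf_{\mathcal C}E[g(S)]$.

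(b) The preemptive policy has $\Delta=\frac2\lambda+\frac{E[g(S)]}{1-\lambda E[g(S)]}$.

(c) The dropping policy has
\begin{align}
\Delta=\frac2\lambda+E[g(S)]+E[S]+\frac{E[S^2]}{2(E[S]+1/\lambda)}.\label{eq:drop}
\end{align}
\end{lemma}

\begin{Proof}
(a) With instantaneous computation the age would be $t-A_{j-1}$ on $[A_j,A_{j+1})$, which has average $2/\lambda$. Let $S_j$ be the time that update $j$ would take with all workers devoted to it. No policy delivers it before $A_j+S_j$. Hence, for a time $\min(S_j,D_{j+1})$ after $A_j$, the age exceeds $t-A_{j-1}$ by at least $D_{j-1}$.

The additional area up to time $\tau$ is therefore at least $\sum_{j:A_j\le\tau}D_{j-1}\min(S_j,D_{j+1})$, less boundary terms whose mean is bounded in $\tau$. Given the history at $A_j$ and the selected code, $\min(S_j,D_{j+1})$ has mean at least $\inf_{\mathcal C}E[g(S)]$. Also $E[\sum_{j:A_j\le\tau}D_{j-1}]/\tau\to1$. This proves (a).

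(b) Look back from a time $t$ in the stationary regime. Let $D_1'$ be the time since the last arrival, and let $D_2',D_3',\dots$ be the earlier interarrival times. The $j$th most recent update has been delivered if and only if its computation time is at most $D_j'$. The first such index $J$ is geometric with parameter $p=\Pr(S\le D)$, and the age is $D_1'+\dots+D_{J+1}'$. Its mean is $(1+1/p)/\lambda$ by Wald's identity. Now use (\ref{eq:g}).

(c) Index the accepted updates by $j$. Let $I_j$ be the idle time after the $j$th computation, and let $B_j$ be the time since the latest arrival when that computation ends. Then $I_j$ is exponential with rate $\lambda$ and independent of the past, and $B_j$ is distributed as $\min(S,D)$. The next accepted update was generated at that latest arrival, so its delay is $B_j+I_j$.

Just after the $j$th delivery the age is thus $B_{j-1}+I_{j-1}+S_j$. The next delivery follows after the independent time $Y=I_j+S_{j+1}$. Therefore $\Delta=E[g(S)]+\frac1\lambda+E[S]+\frac{E[Y^2]}{2E[Y]}$. Since $E[Y^2]=E[S^2]+\frac2\lambda E[Y]$, this is (\ref{eq:drop}).
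\end{Proof}

Parts (b) and (c) are the M/G/1/1 formulas of \cite{Najm} with the transmission delay added. The term $E[g(S)]$ of (\ref{eq:drop}) is missing from \cite[(7)]{BU}. It appears because an accepted update was already in transit when the CU became idle. The formula of \cite{BU} is exact for the variant in their footnote, where the source waits for each result before it sends again.

\subsection{MM-MDS Coded Scheme}

Our first theorem limits what additional subtasks can gain, for every $n$.

\begin{theorem}\label{thm:finite}
For all $n,\ell,c,\mu$ and $\lambda$,
\begin{align}
\bar\Delta^*\ge\frac2\lambda+\frac1{\lambda+n\mu H_\ell},\qquad\qquad \Delta^*\ge\frac2\lambda+\frac1{\lambda+n\mu\ell}.
\end{align}
\end{theorem}

\begin{Proof}
Fix a code and a subtask $(i,m)$ of positive size. Let $C=x_{im}X_i$ be its finishing time, and define
\begin{align}
T=\min\Big\{D,\ \inf\Big\{t\ge0: x_{i,m-1}+\sum_{i'\ne i}W_{i'}(t)\ge1\Big\}\Big\}.
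\end{align}
Then $T$ is independent of $C$. Before time $C$ worker $i$ has returned at most $x_{i,m-1}$, so $\min(C,T)\le\min(S,D)$. Just before time $C$ it has returned exactly $x_{i,m-1}$, so $T<C\le D$ implies $S<C$. Hence $C\le\min(S,D)$ implies $C\le T$. The hazard rate of $C$ is at most $\mu/x_{im}$, and therefore
\begin{align}
\Pr(C\le\min(S,D))\le\Pr(C\le T)\le\frac{\mu}{x_{im}}E[\min(C,T)]\le\frac{\mu}{x_{im}}E[g(S)].
\end{align}
Multiply by $s_{im}$ and sum over the subtasks. With $\Gamma=\sum_{i,m}s_{im}/x_{im}$, we get
\begin{align}
1-\lambda E[g(S)]=\Pr(S\le D)\le E[W(\min(S,D))]\le\mu\Gamma E[g(S)],
\end{align}
that is,
\begin{align}
E[g(S)]\ge\frac1{\lambda+\mu\Gamma}.\label{eq:Gamma}
\end{align}
Every code has $\Gamma\le n\ell$, and an MM-MDS code has $\Gamma=nH_\ell$. Lemma~\ref{lem:age}(a) completes the proof.
\end{Proof}

Thus the constant hidden in the $O(\frac1{\ell n})$ of \cite{BU} is at least $\ell/(\mu H_\ell)$. The proof also suggests a better code. A subtask contributes the ratio of its own size to the total size up to and including it. With equal sizes this ratio is $1/m$, whereas with rapidly growing sizes it is close to $1$.

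\subsection{Graded MDS Coded Scheme}

For $0=v_0\le v_1\le\dots\le v_\ell$ and $z>0$, let $Q_v(z)$ be the largest $v_m$ that does not exceed $1/z$. The work returned by worker $i$ is
\begin{align}
W_i(t)=\mu t\,Q_v(\mu X_i),\qquad\text{where } v_m=\frac{x_{im}}{\mu t}.\label{eq:WQ}
\end{align}
For $a>0$, define
\begin{align}
R_\ell(a)=\max_vE[Q_v(a+\xi)]=\max_v\sum_{m=1}^\ell(v_m-v_{m-1})\big(1-e^{a-1/v_m}\big)^+.\label{eq:R}
\end{align}
Let $\bar R_\ell(a)$ be the same maximum over $v_m=mv_1$. Both maxima exist by continuity, because points $v_m\ge1/a$ contribute nothing. Put
\begin{align}
t_n=\frac1{n\mu R_\ell(c\mu+1/n)},\qquad\qquad \bar t_n=\frac1{n\mu\bar R_\ell(c\mu+1/n)}.
\end{align}

The \emph{graded MDS code} with parameters $\epsilon>0$ and $K>0$ gives every worker the cumulative sizes
\begin{align}
x_{im}=\frac{(1+\epsilon)v_m}{nR_\ell(c\mu+K/n)},\label{eq:graded}
\end{align}
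where $v$ attains $R_\ell(c\mu+K/n)$. Our main result is that this code, used with preemption, is asymptotically optimal among all codes and policies.

\begin{theorem}\label{thm:main}
Let $n\to\infty$, with $\ell,c,\mu,\lambda$ depending on $n$ arbitrarily. If $\lambda t_n\to0$, then
\begin{align}
\Delta^*=\frac2\lambda+\frac{1+o(1)}{n\mu R_\ell(c\mu+1/n)}.
\end{align}
This age is attained by the preemptive policy with a graded MDS code, where $\epsilon\to0$ and $K\to\infty$ at suitable rates. Likewise, if $\lambda\bar t_n\to0$, then $\bar\Delta^*=\frac2\lambda+(1+o(1))\bar t_n$.
\end{theorem}

The proof uses two lemmas. In both, $R$ stands for either $R_\ell$ or $\bar R_\ell$.

\begin{lemma}\label{lem:R}
(a) For $a>0$ and every $v$, we have $R(a)\ge\frac1{2(1+a)}$ and $E[Q_v(a+\xi)^2]\le\frac2{a(1+a)}$.

(b) As $a\to0$, with $\Lambda=\log(1/a)$ and uniformly in $\ell$,
\begin{align}
R_\ell(a)\sim\ell\big(1-e^{-\Lambda/\ell}\big),\qquad\qquad\bar R_\ell(a)\sim\min(H_\ell,\Lambda).\label{eq:small}
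\end{align}

(c) For fixed $K>0$, $R(a+K/n)/R(a+1/n)\to1$ uniformly in $a\ge0$ and $\ell$.
\end{lemma}

\begin{Proof}
(a) With $v_1=1/(1+a)$, the first term of (\ref{eq:R}) is $(1-e^{-1})/(1+a)$. Also $Q_v(z)\le1/z$, and $E[(a+\xi)^{-2}]\le\min(a^{-1},a^{-2})\le\frac2{a(1+a)}$.

(b) The $m$th term of (\ref{eq:R}) is at most $(v_m-v_{m-1})\min(1,1/v_m)$. Hence $R_\ell\le\ell$ and $\bar R_\ell\le H_\ell$. For $a<1$ we also have $\bar R_\ell\le E[1/(a+\xi)]\le\Lambda+1$, which proves the upper bound for $\bar R_\ell$.

In $R_\ell$, the points $v_m\le1$ contribute at most $1$ in total, and the first point in $(1,1/a]$ contributes at most $1$. Each other point in $(1,1/a]$ contributes at most $1-v_{m-1}/v_m$, and the product of these ratios $v_{m-1}/v_m$ is at least $a$. Pad them with ones to obtain $\ell$ ratios. The inequality of arithmetic and geometric means gives
\begin{align}
R_\ell(a)\le\min\big\{\ell,\ 2+\ell(1-e^{-\Lambda/\ell})\big\}.
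\end{align}
The first entry gives the required upper bound when $\ell\le\sqrt\Lambda$, and the second when $\ell>\sqrt\Lambda$.

For the lower bounds, fix $K>2$ and let $K^2a<1$. If $K\le v\le1/(Ka)$, then $1-e^{a-1/v}\ge(1-2/K)/v$. Put $\Lambda'=\Lambda-2\log K$. The choices $v_m=Ke^{m\Lambda'/\ell}$ and $v_m=Km$ give, respectively,
\begin{align}
R_\ell(a)\ge\Big(1-\frac2K\Big)\ell\big(1-e^{-\Lambda'/\ell}\big),\qquad\bar R_\ell(a)\ge\Big(1-\frac2K\Big)\min(H_\ell,\Lambda').
\end{align}
Both right-hand sides in (\ref{eq:small}) are concave and nondecreasing in $\Lambda$ and vanish at $\Lambda=0$. Replacing $\Lambda$ by $\Lambda'$ therefore multiplies them by at least $\Lambda'/\Lambda$. Let $a\to0$ and then $K\to\infty$.

(c) For $\kappa\ge1$ we have $Q_{v/\kappa}(\kappa z)=Q_v(z)/\kappa$ and $\kappa a+\xi\le\kappa(a+\xi)$. Since $Q_v$ is nonincreasing, $R(a)/\kappa\le R(\kappa a)\le R(a)$. This proves (c) for $a\ge n^{-1/2}$. For $a<n^{-1/2}$, apply (b). The two values of $\Lambda$ tend to infinity and differ by at most $|\log K|$, so the same concavity argument applies.
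\end{Proof}

\begin{lemma}\label{lem:S}
(a) There are graded MDS codes with $E[S^2]\le(1+o(1))t_n^2$.

(b) If $\lambda t_n\to0$ or $nc\mu+\ell\to\infty$, then every sequence of codes has $E[g(S)]\ge(1-o(1))g(t_n)$. Without any condition, $E[S]\ge(1-o(1))t_n$.

Both parts hold for MM-MDS codes with $\bar t_n$ in place of $t_n$.
\end{lemma}

\begin{Proof}
Choose the time unit so that $\mu=1$. We treat the two classes of codes together and write $t_n=1/(nR(a+1/n))$.

(a) Fix $0<\epsilon<1$ and $K\ge8$, and let $n\ge K$. Put $a'=a+K/n$ and $M=(1+a')R(a')\ge1/2$. Let $v$ attain $R(a')$, and take $x_{im}=tv_m$ with $t=(1+\epsilon)/(nR(a'))$. In the equal case, reducing the common size $tv_1$ to $1/\lceil1/(tv_1)\rceil$ gives an MM-MDS code that is no slower. A larger shift only increases $S$, so we may assume that $X_i=a'+\xi_i$.

By (\ref{eq:WQ}), $E[W(t)]=1+\epsilon$. By Lemma~\ref{lem:R}(a) and $\frac{1+a'}{na'}\le\frac2K$,
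\begin{align}
\sum_iE[W_i(t)^2]\le\frac{2nt^2}{a'(1+a')}\le\frac{8(1+a')}{na'M^2}\le\frac{16}{KM^2}.
\end{align}
A sum of independent nonnegative variables $Y_i$ falls below its mean by $\epsilon$ or more with probability at most $\exp(-\epsilon^2/(2\sum_iE[Y_i^2]))$ \cite{Maurer}. Hence $\Pr(S>t)\le e^{-\epsilon^2KM^2/32}$.

To control $S$ on this event, let $x$ be the largest $tv_m$ not exceeding $t/a'$. Since $W_i(t)\le x$, we have $nx\ge1+\epsilon$. Also $x\le t/a'\le8/K\le1$. Thus $k=\lceil1/x\rceil$ satisfies $k\le n$, $kx\le2$ and $n-k+1\ge\epsilon n/2$. The update is decoded once $k$ workers have each returned $x$, so $S\le x(a'+\xi_{k:n})$, where $\xi_{k:n}$ is the $k$th smallest $\xi_i$. This order statistic is a sum of $k$ independent exponentials with rates at least $n-k+1$. Using $\|\xi\|_4\le3$ and $1/n\le tM$, we obtain
\begin{align}
\|S\|_4\le t+\frac{12}{\epsilon n}\le t\Big(1+\frac{12M}\epsilon\Big).
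\end{align}
By H\"older's inequality,
\begin{align}
\|S\|_2\le t+\|S\|_4\Pr(S>t)^{1/4}\le t\Big[1+\Big(1+\frac{12M}\epsilon\Big)e^{-\epsilon^2KM^2/128}\Big].
\end{align}
For $K$ large in terms of $\epsilon$ alone, this is at most $(1+\epsilon)t$ for all $M\ge1/2$. By Lemma~\ref{lem:R}(c), $t=(1+\epsilon+o(1))t_n$. Letting $\epsilon\to0$ slowly proves (a).

(b) By passing to subsequences, we may assume that one of three cases holds: $na\to\infty$; $na$ is bounded and $\ell\to\infty$; or $na$ is bounded and $\ell$ is constant.

In the first two cases, fix $\epsilon,\eta\in(0,1)$ and put $t=(1-\epsilon)t_n$. With probability $e^{-\eta}$, all $\xi_i$ exceed $\eta/n$. Given this event, the $X_i$ are i.i.d.~shifted exponentials with shift $a'=a+\eta/n$. By (\ref{eq:WQ}) and Lemma~\ref{lem:R}, the conditional mean of $W(t)$ is at most $ntR(a')=1-\epsilon+o(1)$. For large $n$, its conditional variance is at most
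\begin{align}
\frac{2nt^2}{a'(1+a')}\le\frac2{na'(1+a')R(a')^2}.
\end{align}
In the first case this is at most $8(1+a')/(na')\to0$. In the second case it tends to $0$ because $na'\ge\eta$ and $R(a')\to\infty$ by (\ref{eq:small}). Chebyshev's inequality gives $\limsup\Pr(S\le t)\le1-e^{-\eta}$. As $\eta$ is arbitrary, $\Pr(S\le t)\to0$. Since $g(t)\ge(1-\epsilon)g(t_n)$, the first claim follows.

In the third case the hypothesis gives $\lambda t_n\to0$. By (\ref{eq:small}), $t_n\sim1/(n\ell)$ for general codes and $t_n\sim1/(nH_\ell)$ for MM-MDS codes. The first claim then follows from (\ref{eq:Gamma}).

Finally, $S\ge g(S)$ and the law of $S$ does not involve $\lambda$. Applying the first claim with any $\lambda=o(1/t_n)$ gives the second.
\end{Proof}

\begin{Proof}[Proof of Theorem~\ref{thm:main}]
Since $\lambda t_n\to0$, we have $g(t_n)\sim t_n$. Lemmas~\ref{lem:age}(a) and~\ref{lem:S}(b) give the lower bound. The codes of Lemma~\ref{lem:S}(a) have $E[g(S)]\le E[S]\le(1+o(1))t_n$, so Lemma~\ref{lem:age}(b) gives the upper bound. The proof for MM-MDS codes is the same.
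\end{Proof}

By Lemma~\ref{lem:R}(a), both conditions of Theorem~\ref{thm:main} hold whenever $\lambda(c+1/\mu)=o(n)$. In particular, they hold for fixed $c,\mu,\lambda$ and any $\ell$. If $c\mu\to0$ and $\Lambda=\log\frac1{c\mu+1/n}$, then (\ref{eq:small}) gives
\begin{align}
t_n\sim\frac1{n\mu\ell(1-e^{-\Lambda/\ell})},\qquad\qquad\bar t_n\sim\frac1{n\mu\min(H_\ell,\Lambda)}.\label{eq:law}
\end{align}
In this regime, a computation term of order $\frac1{n\mu\ell}$ is achievable exactly when $\ell=O(\Lambda)$. For $1\ll\ell\ll\Lambda$, an MM-MDS code needs $e^{(1-o(1))\ell}$ subtasks per worker to match a graded code with $\ell$ subtasks.

\subsection{Coded Schemes under the Dropping Policy}

The gain from unequal subtasks remains if the policy of \cite{BU} is kept. For fixed $c>0$ and $\mu$, the next theorem places no restriction on $\lambda$.

\begin{theorem}\label{thm:drop}
Let $\Psi(y)=1+\frac{1-e^{-y}}y+\frac y{2(1+y)}$. If $\lambda t_n\to0$ or $nc\mu+\ell\to\infty$, then
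\begin{align}
\Delta_{drop}=\frac2\lambda+(1+o(1))\,t_n\Psi(\lambda t_n),
\end{align}
and graded MDS codes attain this age. The same formula holds for $\bar\Delta_{drop}$, with $\bar t_n$ in place of $t_n$ throughout.
\end{theorem}

\begin{Proof}
Let $f(s)=s+\frac{s^2}{2(s+1/\lambda)}$, so that $g(t_n)+f(t_n)=t_n\Psi(\lambda t_n)$. By (\ref{eq:drop}), every code has $\Delta-\frac2\lambda\ge E[g(S)]+f(E[S])$. The function $f$ is increasing, and $f(\kappa s)\ge\kappa^2f(s)$ for $0\le\kappa\le1$. Lemma~\ref{lem:S}(b) now gives the lower bound.

By both parts of Lemma~\ref{lem:S}, the codes of part (a) have $E[S]\sim t_n$ and $E[S^2]\sim t_n^2$. By concavity, $E[g(S)]\le g(E[S])\le(1+o(1))g(t_n)$. Substituting in (\ref{eq:drop}) gives the upper bound.
\end{Proof}

We have $\Psi(y)\to2$ as $y\to0$. For fixed $\ell$, $c>0$, $\mu$ and $\lambda$, Theorems~\ref{thm:main} and~\ref{thm:drop} therefore give
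\begin{align}
\lim_{n\to\infty}\frac{\bar\Delta_{drop}-2/\lambda}{\Delta^*-2/\lambda}=\frac{2R_\ell(c\mu)}{\bar R_\ell(c\mu)}.\label{eq:gain}
\end{align}
This ratio is at least $2$, and it tends to $2\ell/H_\ell$ as $c\mu\to0$.

\subsection{Overlapped Scheme for a Fast Channel}

Now suppose that many updates arrive during one computation. With rapidly growing subtasks, the levels $2,\dots,\ell$ of an update are supplied by a small fraction of the workers. These workers identify themselves almost at once by finishing their first subtask. The other workers are then free for a different update. The next theorem determines how much this can gain.

\begin{theorem}\label{thm:fast}
Fix $\ell\ge2$. Suppose that $c\mu\to0$, $\frac\lambda{n\mu}\to\infty$ and $\log\frac\lambda{n\mu}=o(nc\mu)$. Then
\begin{align}
\Delta^*=\frac{1+o(1)}{n\mu}\left(\frac1{\ell-1}-\frac1{2\ell(\ell-1)^2}\right).\label{eq:fast}
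\end{align}
\end{theorem}

\begin{Proof}
Choose the time unit so that $n\mu=1$. The hypotheses become $a\to0$, $\lambda\to\infty$ and $\log\lambda=o(c)$.

\emph{Lower bound.} Fix $0<\eta<1/(2\ell)$. Consider one update, and condition on the history at its arrival and on its code. For $s\le1$, let $\tau_i(s)$ be the time that worker $i$ spends on it during the first $s$ time units after its arrival. Put $T(s)=\frac1n\sum_i\tau_i(s)\le s$. Only subtasks with $x_{im}\le1/c$ can finish within one time unit, and the sums below run over these.

Let $N_i(s)$ indicate that worker $i$ has finished its first subtask. Until this happens, the policy knows about $X_i$ only that $x_{i1}X_i>\tau_i(s)$. By independence and memorylessness, the $N_i$ have no common jumps and have continuous compensators $C_i(s)\le\mu\tau_i(s)/x_{i1}$. Hence, for $\theta>0$,
\begin{align}
\exp\Big(\sum_i\big[\theta x_{i1}N_i(s)-(e^{\theta x_{i1}}-1)C_i(s)\big]\Big)
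\end{align}
is a nonnegative supermartingale that starts at $1$. Take $\theta=\eta c$. Then $\theta x_{i1}\le\eta$, so $e^{\theta x_{i1}}-1\le(1+\eta)\theta x_{i1}$. By the maximal inequality, except with probability $e^{-\eta^2c}$,
\begin{align}
\sum_ix_{i1}N_i(s)\le(1+\eta)T(s)+\eta\le T(s)+2\eta\qquad\text{for all }s\le1.
\end{align}

The work returned from a level $m\ge2$ is at most $\sum_ix_{im}\mathbf 1\{x_{im}X_i\le s\}$. Apply the same argument to this process in its own filtration, with $\tau_i(s)=s$. Except with probability $e^{-\eta^2c}$, it is at most $s+2\eta$ for all $s\le1$. Call the update \emph{regular} if all $\ell$ bounds hold.

Put $\epsilon=2\ell\eta$ and $b=(1-\epsilon)/(\ell-1)$, so $b<1$. Let $L_j$ be the time from the arrival of update $j$ to its delivery, with $L_j=\infty$ if it is never delivered. Suppose that update $j$ is regular and $L_j<b$, and write $T_j=T(L_j)$. Then
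\begin{align}
1-\epsilon\le T_j+(\ell-1)L_j\le\ell L_j.
\end{align}
The first inequality gives $b-L_j\le T_j/(\ell-1)$. The two together give $b-L_j\le1/(\ell(\ell-1))$. Hence
\begin{align}
(b-L_j)^2\le\frac{T_j}{\ell(\ell-1)^2}.\label{eq:triangle}
\end{align}

If update $j$ is the freshest one delivered by time $t$, then $\Delta(t)\ge t-A_j\ge L_j$. Therefore, with a constant for the initial period,
\begin{align}
\int_0^\tau(b-\Delta(t))^+dt\le1+\frac12\sum_{j:A_j\le\tau}\big((b-L_j)^+\big)^2.
\end{align}
A worker serves one update at a time, so the $T_j$ of the regular updates that contribute to this sum add up to at most $\tau+1$. An irregular update contributes at most $1/2$, and the expected number of these is at most $\lambda\tau\ell e^{-\eta^2c}$. By (\ref{eq:triangle}), every policy has
\begin{align}
\Delta\ge\frac{1-\epsilon}{\ell-1}-\frac1{2\ell(\ell-1)^2}-\frac{\lambda\ell}2e^{-\eta^2c}.
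\end{align}
The last term tends to $0$, and $\epsilon$ is arbitrarily small.

\emph{Upper bound.} Fix $\epsilon>0$ and a positive integer $N$, and put
\begin{align}
F=\frac{1+\epsilon}\ell,\qquad B=\frac{1+\epsilon}{\ell-1},\qquad h=\frac FN,\qquad\omega=\Big(a+\frac1n\Big)^{1/(\ell+1)}.
\end{align}
Then $\omega\to0$, $a=o(\omega^\ell)$ and $n\omega^\ell\to\infty$. Use the code $x_{im}=1/(n\omega^m)$. A worker with $Z=\mu X$ finishes its $m$th subtask after a processing time $Z/\omega^m$.

At each time $kh$, the CU starts the newest update that arrived in $((k-1)h,kh]$, if there is one. An update started at a multiple of $F$ is the \emph{default} for the following frame of length $F$. Initially all workers are \emph{free}. At each start, every free worker tries the new update for a time $B\omega$, which is less than $h$ for large $n$. If it finishes the first subtask during the trial, it stays with that update until time $kh+B$ and then becomes free again. Outside the trials, free workers serve the current default.

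Let $Z_{ik}$ be the value of $Z$ for worker $i$ and start $k$, with independent copies assigned to unused starts. A trial succeeds exactly when $Z_{ik}\le B\omega^2$. Call worker $i$ \emph{available for $k$} if $Z_{ik'}>B\omega^2$ for all $k'\ne k$ with $|k'-k|h\le B$. This event is independent of $Z_{ik}$, independent across workers, and has probability $1-o(1)$.

Let $m\ge2$ and $s\in\{F,B\}$. An available worker with $Z_{ik}\le s\omega^m$ is free at time $kh$, passes the trial, and finishes level $m$ by time $kh+s$. The number of such workers is binomial with mean $(1-o(1))ns\omega^m\to\infty$. Each of these subtasks has size $(1-\omega)/(n\omega^m)$. Their total size therefore converges to $s$ in probability.

If the update is a default, every available worker serves it for at least $F-NB\omega$ during its frame. The available workers with $Z_{ik}\le(F-NB\omega)\omega$ then finish level $1$ within the frame, and in the same way their total size converges to $F$.

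Call start $k$ \emph{successful} if at least two updates arrived in $((k-1)h,kh]$, and the subtasks just counted have total size at least $1$ by time $kh+B$, or by time $kh+F$ for a default. Since $(\ell-1)B=\ell F=1+\epsilon$ and $\lambda\to\infty$, a start is successful with probability $1-o(1)$. Its update then has time stamp at least $(k-1)h$. Success events of starts more than $2B+h$ apart are mutually independent. Hence $\Delta(t)$ has a geometric tail, uniformly in $t$ and large $n$.

Let a large time $t$ lie at offset $r\in[0,F)$ in its frame. If the default of the previous frame and the last start not later than $t-B$ are both successful, then $\Delta(t)\le\min(F+r,B)+2h$. By the tail bound, the remaining event contributes $o(1)$ to the mean. Since $F\le B\le2F$,
\begin{align}
\Delta\le\frac1F\int_0^F\min(F+r,B)\,dr+2h+o(1)=B-\frac{(B-F)^2}{2F}+2h+o(1).
\end{align}
The first two terms on the right equal $(1+\epsilon)\big(\frac1{\ell-1}-\frac1{2\ell(\ell-1)^2}\big)$. Let $n\to\infty$, and then $N\to\infty$ and $\epsilon\to0$.
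\end{Proof}

The hypotheses hold, for example, when $\mu=1$, $c=n^{-1/2}$ and $\lambda=n^2$. Under them, Theorem~\ref{thm:drop}, (\ref{eq:law}) and $\Psi(\infty)=3/2$ give
\begin{align}
\Delta_{drop}\sim\frac3{2n\mu\ell},\qquad\qquad\bar\Delta_{drop}\sim\frac3{2n\mu H_\ell}.\label{eq:fastdrop}
\end{align}
The constant in (\ref{eq:fast}) equals $\frac3{2\ell}$ for $\ell=2$ and is strictly smaller for $\ell\ge3$. Under dropping, minimizing age amounts to minimizing computation time, as observed in \cite[Theorem 5]{BU}. Over all policies this is no longer so: the overlapped scheme has lower age although it allows most updates more than the minimum computation time. This gain relies on the independence of the runtimes across updates.

\section{Optimizing Age by Selection of the Subtask Sizes}\label{sec:opt}

It remains to solve (\ref{eq:R}). This is a scalar quantization problem in which the speed of a worker is rounded down to one of $\ell$ values or to zero. Its optimality conditions are analogous to those of Lloyd \cite{Lloyd}, and here they have a unique solution.

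\begin{theorem}\label{thm:sizes}
Let $a>0$. There is exactly one $u_1>0$ for which the recursion
\begin{align}
u_0=\infty,\qquad u_{m+1}=u_m-\log\left(1+u_m\Big(1-\frac{u_m}{u_{m-1}}\Big)\right),\quad m=1,\dots,\ell,\label{eq:rec}
\end{align}
ends with $u_{\ell+1}=a$. The unique maximizer in (\ref{eq:R}) is $v_m=1/u_m$. Moreover, $R_\ell(a)>\bar R_\ell(a)$ for all $a>0$ if $\ell\ge3$, and for all but one value of $a$ if $\ell=2$.
\end{theorem}

\begin{Proof}
The variable $1/(a+\xi)$ has a positive density on $(0,1/a)$. Adding a new point of this interval to $v$ therefore strictly increases $E[Q_v(a+\xi)]$, whereas repeated points and points outside it add nothing. So every maximizer has $0<v_1<\dots<v_\ell<1/a$.

Put $u_m=1/v_m$ and $u_{\ell+1}=a$. Setting the derivative of (\ref{eq:R}) in $v_m$ to zero gives
\begin{align}
e^{-u_{m+1}}-e^{-u_m}=\Big(\frac1{u_m}-\frac1{u_{m-1}}\Big)u_m^2e^{-u_m},
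\end{align}
which is (\ref{eq:rec}). In particular, a solution exists.

For uniqueness, start from any $u_1>0$ and let $q_m=u_m/u_{m-1}$, so that $q_1=0$ and
\begin{align}
q_{m+1}=1-\frac{\log(1+u_m(1-q_m))}{u_m},\qquad u_{m+1}=q_{m+1}u_m.
\end{align}
If $u_m>0$ and $0\le q_m<1$, then $0<q_{m+1}<1$, and $q_{m+1}$ is increasing in both $u_m$ and $q_m$. By induction, $u_{\ell+1}$ is strictly increasing in $u_1$.

Consequently $R_\ell(a)=\bar R_\ell(a)$ if and only if $u_m=u_1/m$ for all $m\le\ell$. For $\ell\ge2$ this requires $\log(1+u_1)=u_1/2$, which has a single positive root, lying in $(2,3)$. For $\ell=2$, this root determines one value of $a=u_3$. For $\ell\ge3$ we also need $q_3=2/3$, that is, $\frac{\log(1+w)}w=\frac23$ at $w=u_1/4$. This is impossible, since $w<\frac34$ gives $\frac{\log(1+w)}w>\frac43\log\frac74>\frac23$.
\end{Proof}

Thus $u_1$ can be found by bisection, and (\ref{eq:graded}) then gives the code. For $\ell=1$, the recursion reads $u_1-\log(1+u_1)=a$, which is equivalent to the Lambert $W$ solution of \cite{Lee}. The exceptional value for $\ell=2$ is $a\approx0.77$.

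\section{Numerical Results}

Table~\ref{tab} lists rounded values of the limiting constants. They are evaluations of the formulas above and are not simulations at finite $n$.

\begin{table}[h]
\centering
\caption{Limiting constants as $n\to\infty$.}\label{tab}
\begin{tabular}{c|ccc|ccc}
\hline
&\multicolumn{3}{c|}{Fixed $\lambda$, $c\mu=0.01$}&\multicolumn{3}{c}{Regime of Theorem~\ref{thm:fast}}\\
$\ell$&$\bar R_\ell$&$R_\ell$&ratio (\ref{eq:gain})&$n\mu\bar\Delta_{drop}$&$n\mu\Delta_{drop}$&$n\mu\Delta^*$\\
\hline
2&1.30&1.50&2.3&1.000&0.750&0.750\\
3&1.57&1.94&2.5&0.818&0.500&0.458\\
5&1.93&2.50&2.6&0.657&0.300&0.244\\
\hline
\end{tabular}
\end{table}

The left part uses $c=1$ and $\mu=0.01$, the values with which \cite{BU} illustrates the effect of $\ell$. For $\ell=3$, the recursion gives $u_1\approx0.63$, and the subtask sizes are in the approximate ratio $1:3.5:12.6$. These three subtasks perform about as well as five equal ones. The cost is storage: the workers together hold about $14$ times the uncoded task, against about $9$ times for the best MM-MDS code with $\ell=3$.

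The right part follows from (\ref{eq:fast}) and (\ref{eq:fastdrop}). In this regime $2/\lambda$ is negligible, so the gains apply to the whole age.

\section{Conclusions}

For a zero-wait source with exponential delays, i.i.d.~shifted exponential runtimes and $\ell$ subtasks of predetermined sizes per worker, we have determined the minimum age over all codes and policies in two asymptotic regimes. When computation is short compared with transmission, graded MDS codes with preemption are optimal. As $c\mu\to0$, their $\ell$ subtasks reduce the computation term by a factor $\ell$, where equal subtasks reduce it by $H_\ell$. In the fast channel regime of Theorem~\ref{thm:fast}, overlapping the updates is optimal. The minimum over all policies remains open when transmission and computation times are comparable, and for a fast channel when $c\mu$ is not small.

\begin{thebibliography}{99}

\bibitem{Kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

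\bibitem{Najm} E.~Najm, R.~Yates, and E.~Soljanin, ``Status updates through M/G/1/1 queues with HARQ,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{Li} A.~Li, Y.~\.Ince, and E.~Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.

\bibitem{Gong} J.~Gong, Q.~Kuang, X.~Chen, and X.~Ma, ``Reducing age-of-information for computation-intensive messages via packet replacement,'' arXiv:1901.04654, 2019.

\bibitem{Zou} P.~Zou, O.~Ozel, and S.~Subramaniam, ``Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing,'' arXiv:1912.02692, 2019.

\bibitem{BU} B.~Buyukates and S.~Ulukus, ``Timely distributed computation with stragglers,'' arXiv:1910.03564, 2019. Theorem and equation numbers refer to this version.

\bibitem{Lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

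\bibitem{Kiani} S.~Kiani, N.~Ferdinand, and S.~C. Draper, ``Exploitation of stragglers in coded computation,'' arXiv:1806.10253, 2018.

\bibitem{Ozfatura} E.~Ozfatura, S.~Ulukus, and D.~G\"und\"uz, ``Straggler-aware distributed learning: Communication--computation latency trade-off,'' \emph{Entropy}, vol.~22, art.~544, 2020.

\bibitem{Mallick} A.~Mallick, M.~Chaudhari, U.~Sheth, G.~Palanikumar, and G.~Joshi, ``Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~3, no.~3, art.~58, 2019.

\bibitem{Wang} B.~Wang, J.~Xie, K.~Lu, Y.~Wan, and S.~Fu, ``On batch-processing based coded computing for heterogeneous distributed computing systems,'' arXiv:1912.12559, 2019.

\bibitem{HCMM} A.~Reisizadeh, S.~Prakash, R.~Pedarsani, and A.~S. Avestimehr, ``Coded computation over heterogeneous clusters,'' arXiv:1701.05973, 2017.

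\bibitem{Maurer} A.~Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~4, no.~1, 2003.

\bibitem{Lloyd} S.~P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, 1982.

\end{thebibliography}

\end{document}
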